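# THE WORST-CASE LOCAL RATE OF THE PRIMAL-DUAL KHOBOTOV ALGORITHM FOR MULTICOMMODITY NETWORK EQUILIBRIUM

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We determine how slowly Marcotte's primal-dual version of Khobotov's algorithm can converge on a network with $n$ nodes, $m$ arcs and $K$ commodities, when the costs are strongly monotone, Lipschitz functions of the total arc flows. Hold the cost constants and the parameters of the algorithm fixed. For $K\le2$ the asymptotic number of iterations per digit is polynomially bounded. For $3\le K\le n\le m\le n^2$ its worst-case value is $\exp\Theta(m\log(1+nK/m))$. The lower bound holds with separable affine costs of slope one, for every value of the factor that scales the conservation equations. With three commodities and a factor of at least $1/n$, we also give a problem on which every sequence of steps passing Khobotov's test needs $\exp\Omega(\sqrt n)$ iterations per digit.

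Key words: network equilibrium, extragradient method, lower bounds.

**RÉSUMÉ**

Nous étudions le pire taux de convergence local de l'algorithme primal-dual de Marcotte, à paramètres fixés et pour des coûts fortement monotones et lipschitziens. Le nombre d'itérations par décimale est polynomial pour deux produits. Il vaut $\exp\Theta(m\log(1+nK/m))$ pour $n$ sommets, $m$ arcs et $K$ produits lorsque $3\le K\le n\le m\le n^2$.

Mots clés : équilibre de réseau, extragradient, bornes inférieures.

## 1. The primal-dual algorithm.

Let a directed network without loops or parallel arcs have $n$ nodes and $m$ arcs, and carry $K$ commodities. Write $x_{ca}$ for the flow of commodity $c$ on arc $a$, and $v=Ax$ for the total flows $v_a=\sum_cx_{ca}$. The feasible set $\Phi=\{x\ge0: Bx=b\}$ is assumed nonempty, where $B$ is block diagonal with $K$ copies of the node-arc incidence matrix. The cost mapping $F:\mathbb R^m_+\to\mathbb R^m$ has Lipschitz constant $L$ and strong monotonicity constant $l>0$. It need not be symmetric.

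For a scale factor $s>0$, the equilibria and their multipliers form the solution set $S$ of the monotone variational inequality on $\Psi=\{z=(x,\lambda):x\ge0\}$ with mapping

$$G(z)=\big(A^tF(Ax)-sB^t\lambda,\ \ s(Bx-b)\big).\tag{1}$$

The first block of $G$ consists of the reduced costs. The set $S$ is nonempty, and all its points have the same total flow $v^*$. Marcotte [1] applies to (1) the iteration of Khobotov [2],

$$\bar z^k=\mathrm{Proj}_\Psi(z^k-\alpha_kG(z^k)),\qquad z^{k+1}=\mathrm{Proj}_\Psi(z^k-\alpha_kG(\bar z^k)),\tag{2}$$

with positive steps that pass, for a fixed $\beta\in(0,1)$, the test

$$\alpha_k\|G(z^k)-G(\bar z^k)\|\le\beta\|z^k-\bar z^k\|.\tag{3}$$

Norms are Euclidean. *Marcotte's rule* starts from a trial step $\alpha$ and keeps the current step while (3) holds. On failure it tries the smaller of half that step and $\|z^k-\bar z^k\|/(\sqrt2\|G(z^k)-G(\bar z^k)\|)$.

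Under (3), the standard extragradient estimate (see the appendix of [1]) gives, for every $u\in\Psi$,

$$\|z^{k+1}-u\|^2\le\|z^k-u\|^2-(1-\beta^2)\|z^k-\bar z^k\|^2+2\alpha_k\langle G(\bar z^k),u-\bar z^k\rangle.\tag{4}$$

The last term is nonpositive when $u\in S$.

The linear rate proved in [1] requires strong monotonicity, which $G$ lacks. The experiments there nevertheless end with fast convergence, also for several commodities. The choice of $s$ is left open. We ask what rate can be guaranteed, and whether $s$ or the steps can improve it. Set

$$E=m\log(1+nK/m).$$

This quantity increases in each of $n$, $m$, $K$ and is at most $nK$.

**Theorem 1.** *Under Marcotte's rule, from any $z^0\in\Psi$ and for all sufficiently large $k$,*

$$\operatorname{dist}(z^{k+1},S)\le(1-1/T)\operatorname{dist}(z^k,S).$$

*One can take $T=p$ if $K\le2$, and $T=p\,e^{4E}$ in general, where $p$ is a fixed polynomial in $n,m,K,L,1/l,s,1/s,1/\alpha,1/\beta,1/(1-\beta)$.*

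Our main result is that the exponent $E$ has the right order in all three parameters at once.

**Theorem 2.** *There is a constant $\gamma>0$ with the following property. Let $3\le K\le n\le m\le n^2$, with $n$ sufficiently large. There is an acyclic network with at most $n$ nodes, $m$ arcs and $K$ commodities, each a single origin-destination pair, and with costs $F_a(v)=v_a+\theta_a$. The demands and the $\theta_a$ are positive integers bounded by a polynomial in $n$, and the equilibrium flow $x^*$ is unique and strictly complementary. For all $s$, $\alpha$ and $\beta$, Marcotte's rule behaves as follows.*

*(a) From some starting points, arbitrarily close to $S$,*
$$\|v^k-v^*\|\ge\exp(-\alpha ke^{-\gamma E})\,\|v^0-v^*\|>0\qquad\text{for all }k.$$

*(b) From some $x^0\in\Phi$ with $\|x^0-x^*\|=1$, and an optimal $\lambda^0$,*
$$\|x^k-x^*\|\ge1/2\qquad\text{for all }k\le\sqrt{1-\beta^2}\;e^{\gamma E}.$$

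Since $\|v-v^*\|\le\sqrt K\operatorname{dist}(z,S)$, part (a) bounds $T$ from below. For $K=n$ the worst value of $T$ is thus $n^{\Theta(n)}$ on networks with $O(n)$ arcs, and $2^{\Theta(n^2)}$ on dense networks.

Marcotte's rule never increases the step. The next theorem covers all rules, even those that know the solution.

**Theorem 3.** *There is a constant $\gamma>0$ such that, for large $n$, some network with at most $n$ nodes and $n$ arcs has the following property. It carries three commodities, each with several origins and destinations, and has costs as in Theorem 2. For every $s\ge1/n$ and every $\beta$ there are starting points, arbitrarily close to $S$, from which every sequence of positive steps satisfying (3) gives*

$$\|v^k-v^*\|\ge\exp(-ke^{-\gamma\sqrt n})\,\|v^0-v^*\|>0\qquad\text{for all }k.$$

## 2. An estimate of the local rate.

We use Hoffman's bound in the form given by Cook, Gerards, Schrijver and Tardos [3].

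(H) *Let an integer matrix $M$ have $N$ columns and subdeterminants at most $\Delta$ in absolute value. If $My\le d$ is solvable and a point violates no inequality by more than $\eta$, then some solution lies within $N\Delta\eta$ of that point in the maximum norm.*

**Proof of Theorem 1.** Dividing $F$ by $s$ and multiplying the steps by $s$, we may assume $s=1$. Then $G$ has Lipschitz constant $L_G=KL+\sqrt{2m}$, and all steps lie between $\alpha'=\min\{\alpha,\beta/(2L_G)\}$ and $\alpha$. By (4) and the usual argument, $z^k$ and $\bar z^k$ converge to some $z^*\in S$.

Drop the index $k$ on the iterates and put $r=G(\bar z)-G(z)+(z-\bar z)/\alpha_k$. Then $\bar z$ solves the variational inequality with mapping $G-r$, and $\|r\|\le2\|z-\bar z\|/\alpha'$.

Let $J$ be the support of $\bar x$. For large $k$ it contains the support of $x^*$, and the reduced costs at $z^*$ vanish on it. Hence $z^*\in X\times Y\subset S$, where

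$$X=\{x\in\Phi:\ Ax=v^*,\ x=0\text{ off }J\},$$
$$Y=\{\lambda:\ B^t\lambda\le A^tF(v^*),\text{ with equality on }J\}.$$

The point $\bar z$ violates these constraints by at most $\eta=\|r\|+(1+L)\|A\bar x-v^*\|$.

The matrix defining $Y$ is totally unimodular. For $X$, consider a square submatrix with $m'$ rows from $A$ and $n'$ rows from $B$. If its row $a$ from $A$ contains $d_a$ ones, then $\sum_a d_a\le m'+n'$, because each column of $A$ contains a single one. Expand each such row as a sum of unit vectors. The determinant becomes a sum of $\prod_a d_a$ terms, each equal to $0$ or $\pm1$. By the inequality of means,

$$\textstyle\prod_a d_a\le(1+n'/m')^{m'}\le e^E.$$

If $K\le2$ we can do better. For $K=1$ the system is totally unimodular. For $K=2$, substitute $x_2=v^*-x_1$. What remains consists of the conservation equations for $x_1$ and bounds on its entries. This system is totally unimodular, and $\bar x_1$ violates it by at most $\eta$. Correcting $\bar x_1$ by (H) changes each entry of $\bar x_2$ by at most $(m+1)\eta$.

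Thus some $\hat z\in S$ satisfies $\delta:=\|\bar z-\hat z\|\le H\eta$. Here $H=(Km+Kn)^{3/2}\Delta$, with $\Delta=1$ if $K\le2$ and $\Delta=e^E$ otherwise. Adding the variational inequalities at $\bar z$ and $\hat z$ gives

$$l\|A\bar x-v^*\|^2\le\langle G(\bar z)-G(\hat z),\bar z-\hat z\rangle\le\|r\|\delta.$$

Therefore $\delta\le H\|r\|+H(1+L)\sqrt{\|r\|\delta/l}$, which implies $\delta\le H'\|r\|$ with $H'=2H+H^2(1+L)^2/l$. It follows that

$$\operatorname{dist}(z,S)\le(1+2H'/\alpha')\|z-\bar z\|.$$

Apply (4) with $u$ the point of $S$ nearest to $z$. This gives the theorem with $T=2(1+2H'/\alpha')^2/(1-\beta^2)$. □

## 3. Slow modes.

A *routed network* is an acyclic graph with positive integer arc lengths and $K$ origin-destination pairs, each joined by a route. Let $J$ now be the set of pairs $(c,a)$ such that $a$ lies on a shortest route of commodity $c$. Identify $\mathbb R^J$ with the flows vanishing off $J$, and define

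$$V=\{x\in\mathbb R^J:Bx=0\},\qquad\sigma=\min\{\|Ax\|:x\in V,\ \|x\|=1\}.$$

We assume $V\neq\{0\}$ and $\sigma>0$, and let $\xi$ attain the minimum.

To obtain an equilibrium problem, let $x^*$ send one unit along every shortest route. Put $b=Bx^*$, $v^*=Ax^*$ and

$$F_a(v)=v_a-v_a^*+(1+\|v^*\|_\infty)\operatorname{len}(a).\tag{5}$$

The costs at $v^*$ are proportional to the lengths, so $x^*$ is an equilibrium. Any other equilibrium differs from it by an element of $V\cap\ker A=\{0\}$. Since $x^*$ uses all shortest routes, strict complementarity in linear programming provides $z^*=(x^*,\lambda^*)\in S$ with positive reduced costs off $J$.

A *mode* with eigenvalue $\mu>0$ is a vector $\zeta=(x,\lambda)$, with $x\in\mathbb R^J$ and $Ax\ne0$, such that the linear part of $G$ maps $\zeta$ to $\mu\zeta$ on $J$ and on the dual coordinates.

Suppose that $z^0-z^*$ is a small combination of modes and that the steps satisfy (3). By (4), all $z^k$ and $\bar z^k$ stay close to $z^*$. The flows in $J$ stay positive, so they are not truncated. The other flows stay zero, because their reduced costs stay positive. Iteration $k$ therefore multiplies the coefficient of each mode by $\psi(\alpha_k\mu)$, where

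$$\psi(t)=1-t+t^2\ge\max\{e^{-t},t\}\qquad(t\ge0).\tag{6}$$

**Lemma 1.** *(i) If $s^2\ge4Kn^2\sigma^2$, there is a mode with $\sigma^2\le\mu\le2\sigma^2$.*

*(ii) If $\mu_1:=16mKn^2\sigma^2\le1/2$, then for every $s>0$ there is a mode with $\mu\le\mu_1$.*

**Proof.** Let $M(\mu)$ be the symmetric matrix of the form

$$\|Ax\|^2-\mu\|x\|^2-(s^2/\mu)\|Bx\|^2$$

on $\mathbb R^J$. A nonzero null vector $x$ of $M(\mu)$ has $Ax\neq0$ and gives the mode $(x,sBx/\mu)$. Let $\nu=\dim V$.

On the orthogonal complement $V^\perp$ of $V$ in $\mathbb R^J$ we have $\|x\|\le n\|Bx\|$. Indeed, such an $x$ has least norm among the vectors of $\mathbb R^J$ with the same divergences. The one carried by spanning forests has, for commodity $c$, fewer than $n$ nonzero entries, each at most $\sqrt n\|(Bx)_c\|$ in absolute value.

(i) For $\mu<\sigma^2$ the form is positive definite on $V$. For $\mu=2\sigma^2$ and $y\in V^\perp$, its value at $t\xi+y$ is at most

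$$2t^2\sigma^2+2K\|y\|^2-2t^2\sigma^2-\frac{s^2}{2\sigma^2n^2}\|y\|^2\le0.$$

Hence the $\nu$-th largest eigenvalue of $M(\mu)$ vanishes somewhere in $[\sigma^2,2\sigma^2]$.

(ii) By (i) we may assume $s^2<4Kn^2\sigma^2$. For small $\mu$ the form is negative definite on $V^\perp$. Since $\|B\|^2\le2m$, at $\mu_1$ it exceeds $\|Ax\|^2-\|x\|^2$ for $x\ne0$. It is then positive definite on the vectors of $\mathbb R^J$ whose entries depend only on the arc.

The dimension of this space is the number of used arcs. That number exceeds $\nu$, since $A$ embeds $V$ in the circulations on those arcs. Hence the $(\nu+1)$-th largest eigenvalue vanishes somewhere in $(0,\mu_1)$. □

**Lemma 2.** *Start from $z^0=(x^*+\xi,\lambda^*)$. For all $s$ and $\alpha$, Marcotte's rule gives*
$$\|x^k-x^*\|\ge1-k\sigma\sqrt{K/(1-\beta^2)}.$$

**Proof.** The flow $x^0$ is feasible, as $x^*\ge1$ on $J$. For any first trial step we have $\bar\lambda^0=\lambda^*$, and $d=\bar x^0-x^0$ is nonzero because $z^0\notin S$. The entries $d_{ca}$ on an arc $a$ are all nonpositive if $(A\xi)_a\ge0$, and all nonnegative otherwise. So $\|G(\bar z^0)-G(z^0)\|\ge\|Ad\|\ge\|d\|$. The test forces $\alpha_0<1$, and later steps are no larger.

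We have $G(z^0)=G(z^*)+r$ with $\|r\|=\sqrt K\sigma$, and $\langle G(z^*),z^0-u\rangle\le0$ for all $u\in\Psi$. Put $\delta_k=\|z^k-z^0\|$ and $t=\|z^k-\bar z^k\|$. Monotonicity and (4) with $u=z^0$ give

$$\delta_{k+1}^2\le\delta_k^2-(1-\beta^2)t^2+2\|r\|(\delta_k+t)\le\Big(\delta_k+\frac{\|r\|}{\sqrt{1-\beta^2}}\Big)^2.$$

The claim follows by induction. □

It remains to build networks in which $\sigma$ is positive but very small.

## 4. Network examples.

**Three-commodity network.** Fix $h\ge1$. Take *points* $p^\pm_{k,c}$ for $0\le k\le h$ and $c\in\mathbb Z_3$. For each colour $c$, partition the points into the following *blocks*:

$$\{p^\pm_{0,c}\},\qquad\{p^\pm_{k,c+1},p^\pm_{k,c+2},p^\pm_{k+1,c}\}\quad(0\le k<h),\qquad\{p^+_{h,c+1},p^+_{h,c+2},p^-_{h,c+1},p^-_{h,c+2}\}.$$

The sign is constant within each triple. The nodes are the points, the blocks, three origins and three destinations. Origin $c$ has an arc to every block of colour other than $c$. Each block has arcs to its points, and each point has arcs to all destinations. All lengths are one, so all routes are shortest. There are $12h+21$ nodes and $48h+54$ arcs.

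**Lemma 3.** *This network has $2^{-h}/C\le\sigma\le2^{-h}$ for an absolute constant $C$.*

**Proof.** Put $\phi(p^\pm_{k,c})=\pm(-2)^k$. For each point $p$ and colour $c$, send $\phi(p)$ units of commodity $c+1$ and $-\phi(p)$ units of commodity $c+2$ along the routes through $p$ and its block of colour $c$. This defines $x\in V$ with $\|x\|\ge6\cdot2^h$. The sum of $\phi$ vanishes on every block except the six singletons. So $Ax$ has twelve entries $\pm1$ and is otherwise zero, which proves the upper bound.

Conversely, let $x\in V$ with $\|Ax\|\le1$. On the arc entering $p$ from its block of colour $c$, commodities $c+1$ and $c+2$ carry amounts $t_{p,c}$ and $-t_{p,c}+O(1)$. Each arc at an origin or a destination is used by one commodity only, so carries $O(1)$.

Conservation at the points gives $t_{p,c}=t_{p,0}+O(1)$. Conservation at the blocks then shows that the $t_{p,0}$ have sum $O(1)$ on every block. Using the singletons and then the triples, we get $t_{p,0}=O(2^k)$ at level $k$. Hence $\|x\|=O(2^h)$. □

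**Remark.** For $h=40$ the network has 501 nodes. With $\beta=1/\sqrt2$, Lemma 2 shows that $2\cdot10^{11}$ iterations do not halve the error in the commodity flows, whatever $s$ and $\alpha$ may be.

**Proof of Theorem 3.** Let $N=\lfloor\sqrt n/10\rfloor$. Take the disjoint union of the problems above for $N<h\le2N$, with the same three commodities. For large $n$ it has at most $n$ nodes and $n$ arcs. By Lemmas 1(i) and 3, component $h$ has a mode $\zeta_h=(x_h,\lambda_h)$ with $\|Ax_h\|=1$ and

$$4^{-h}/C^2\le\mu_h\le2\cdot4^{-h}.$$

Put $w_h=2^{h/r}$, with a positive integer $r$ to be chosen. We claim that, for an absolute constant $C_2$,

$$\sum_{N<h\le2N}w_h\log\psi(t\mu_h)\ge-2C_2w_N\qquad\text{for all }t>0.\tag{7}$$

Let $j=\lceil\log_4t\rceil$. A negative term has $t\mu_h<1$, hence $h\ge j-C_1$ for an absolute $C_1$. By (6), the negative terms total at least

$$-\sum_{h\ge j-C_1}2\cdot4^{j-h}w_h\ge-C_2w_j,$$

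with $C_2$ independent of $r$. Choose $r>C_1$ such that $\log(4^{r-1}/C^2)\ge2C_2$. There are three cases.

- If $j-r\le N$, then $w_j\le2w_N$ and (7) holds.
- If $N<j-r\le2N$, the term $h=j-r$ is at least $C_2w_j$ by (6), so the sum is nonnegative.
- If $j-r>2N$, there are no negative terms.

Now start from $z^*+\varepsilon\sum_h\sqrt{w_h}\,\zeta_h$ with $\varepsilon$ small, and let $W=\sum_hw_h\ge w_{2N}$. The vectors $Ax_h$ have disjoint supports. Jensen's inequality and (7) give

$$\frac{\|v^k-v^*\|^2}{\|v^0-v^*\|^2}=\sum_h\frac{w_h}{W}\prod_{i<k}\psi(\alpha_i\mu_h)^2\ge\exp(-4C_2\,2^{-N/r}k).\qquad\square$$

**Folded network.** The first example gains a constant factor per node. To reach the exponent $E$ we must gain an unbounded factor per arc, and let many arcs share few nodes.

We work in acyclic graphs with positive integer lengths, and identify paths with their incidence vectors.

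- A *geodesic* is a path that is the only shortest path between its ends.
- A *tie* is a source and a sink joined by exactly two shortest paths. Its vector is the difference of these paths.
- A *chain* is a closed walk made of $r\ge2$ geodesics $R_k$, each traversed forwards ($\epsilon_k=1$) or backwards ($\epsilon_k=-1$), with $\sum_k\epsilon_k\operatorname{len}(R_k)=0$. Its vector is $\sum_k\epsilon_kR_k$.

**Lemma 4.** *Over a chain of $r$ geodesics one can build a "cone", consisting of $4r$ new arcs and $2r+1$ new nodes unreachable from the old ones. The cone has $2r$ ties, which use only its own arcs and those of the chain. Their vectors add up to the vector of the chain. A combination of them vanishes on the new arcs only if all its coefficients are equal.*

**Proof.** Read indices modulo $r$. Let $i_k$ be the node of the walk between $R_k$ and $R_{k+1}$. Give it the label

$$\rho_k=1+\sum_j\operatorname{len}(R_j)+\sum_{j\le k}\epsilon_j\operatorname{len}(R_j).$$

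These labels are positive, and $\rho_0=\rho_r$. Add nodes $e_k$, $f_k$ and $o$, with unit arcs $(o,f_k)$, $(f_k,e_k)$ and $(f_k,e_{k+1})$. Join $e_k$ to the initial node of the directed path $R_k$, by an arc of length $\rho_{k-1}$ if $\epsilon_k=1$ and $\rho_k$ otherwise.

From $e_k$ there are unique shortest paths $U_k$ to $i_{k-1}$ and $U'_k$ to $i_k$. Their lengths are $\rho_{k-1}$ and $\rho_k$, and $U'_k-U_k=\epsilon_kR_k$. So there are ties from $f_k$ to $i_k$ and from $o$ to $e_k$, with vectors

$$\tau_k=(f_k,e_k)+U'_k-(f_k,e_{k+1})-U_{k+1},$$
$$\tau'_k=(o,f_{k-1})+(f_{k-1},e_k)-(o,f_k)-(f_k,e_k).$$

Their sum is $\sum_k\epsilon_kR_k$. The arc $(f_k,e_k)$ occurs only in $\tau_k$ and $\tau'_k$, with opposite signs. The same holds for $(f_k,e_{k+1})$ in $\tau_k$ and $\tau'_{k+1}$. This proves the last claim. □

The size of a cone does not depend on how many arcs its geodesics contain. The following result, proved in the appendix, exploits this. A *relation* is a signed sum of geodesics, which are called its terms.

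**Proposition 1.** *There is $\gamma_0>0$ such that, for every large $N$, one can find an acyclic graph $\Gamma$ and linearly independent relations in it with the following properties.*

1. *The graph has at most $N$ nodes and $N$ arcs, every arc is a geodesic, and every path has length at most $N$.*
2. *The relations have at most $N$ terms altogether.*
3. *They span a hyperplane $w^\perp$, where $|w_a|\ge N^{\gamma_0N}$ and $w_{a'}=1$ for some arcs $a,a'$.*

**Proposition 2.** *There are an integer $g_0\ge2$ and $\gamma_1>0$ such that, for all integers $g\ge g_0$ and $P,Q\ge1$, some routed network with at most $gP+10g^2Q$ nodes, $3gPQ$ arcs and $3g^2Q$ commodities satisfies*

$$0<\sigma\le\sqrt6\;g^{-\gamma_1gPQ}.$$

*Its lengths and its number of shortest routes are bounded by a polynomial in $gPQ$.*

**Proof.** *Step 1: a multiplier.* Take $\Gamma$ from Proposition 1 and write $D=w_a$. Add isolated arcs $y_1,\dots,y_N$ of lengths $1,\dots,N$. Then add a hub with a unit arc to every other node. All arcs are geodesics.

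For a geodesic $R$ avoiding the hub, let $[R]$ be the closed walk that goes from the hub to the start of $R$, follows $R$, and returns backwards along a hub arc. For $R$ in $\Gamma$, put

$$\hat R=[R]-[y_{\operatorname{len}(R)}].$$

This is a chain of six geodesics. We use two families of chains:

- $[y_{k+1}]-[y_k]-[y_1]$ for $1\le k<N$;
- $\sum\pm\hat R$ for each relation $\sum\pm R$.

The first family is a basis of the combinations of the $[y_k]$ with length zero. Modulo that space, the vectors $\hat e$ for the arcs $e$ of $\Gamma$ are independent, and $\hat R\equiv\sum_{e\in R}\hat e$. Hence all the chains in the two families are independent. Their span contains $\hat a-D\hat a'$ but not $\hat a'$. Build a cone over each of them and call the result a *multiplier*.

*Step 2: multipliers in series.* Take $PQ$ disjoint multipliers. The $j$-th *link* is the chain $\hat a'_j-\hat a_{j+1}$, except that the last link is $\hat a'_{PQ}$. To make a link a closed walk, add a node with unit arcs to the two hubs, and traverse each of these arcs in both directions. Each link also receives a cone.

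Modulo the chains of Step 1, the $\hat a'_j$ are independent, and link $j<PQ$ equals $\hat a'_j-D\hat a'_{j+1}$. So all chains together are independent, and

$$\hat a_1\equiv\sum_{j=1}^{PQ}D^j\,(\text{link }j).$$

No chain uses an arc of a cone. Lemma 4 therefore gives:

(∗) *The tie vectors of all the cones are independent, and $\hat a_1$ is a combination of them in which one coefficient is $D^{PQ}$.*

Call a multiplier together with its outgoing link and that link's cone a *cell*. A cell has at most $C_3N$ nodes, arcs and ties, for an absolute $C_3$. Take $N=\lfloor g/C_3\rfloor$. Each count is then at most $g$, and $|D|\ge g^{\gamma_1g}$.

*Step 3: folding.* Cut the series into $Q$ *rows* of $P$ cells. Set aside the last link of each row, with its added node and its cone. Number the nodes of a cell topologically, in the same way for all cells, with the nodes of the link and its cone first. A node of a row is then a pair $(t,p)$ with $1\le t\le g$ and $1\le p\le P$. Along every arc, $\Delta t\ge1$ and $|\Delta p|\le1$.

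Place node $(t,p)$ of row $q\in\{1,\dots,Q\}$ at the position

$$(t,y)=(t,\ p+3qt),$$

and identify nodes at the same position. Nodes of one row remain distinct. The graph remains acyclic and has at most $g(P+3gQ)$ nodes.

Let $\Lambda$ exceed by one the greatest length of a path in a row, and define potentials

$$\pi_q(t,y)=\Lambda(2qy-3q^2t).$$

Along an arc of row $q$ we have, for every integer $q'\ne q$,

$$\Delta\pi_q-\Delta\pi_{q'}=\Lambda\big(3(q-q')^2\Delta t+2(q-q')\Delta p\big)\ge\Lambda.\tag{8}$$

In particular, arcs of different rows are never parallel. Add $\Delta\pi_q$ to the length of each arc of row $q$. Lengths remain positive, by (8) with $q'=0$.

Define the *$q$-length* of a path as its new length minus the increment of $\pi_q$ along it. For a path inside row $q$ this is the old length. For a path using an arc of another row it exceeds $\Lambda$, by (8). Hence every geodesic and every tie of a row survives folding. Its chains survive too, since a potential has increment zero along a closed walk.

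Now build the $Q$ omitted links and their cones, using the new lengths. If the two hubs of a link have been identified, one added arc suffices. The argument for (∗) concerns only arc vectors, so (∗) still holds.

*Step 4: commodities.* Within row $q$, put two ties in the same class if they occupy the same place in their cells and the cell numbers agree modulo $2g$. A path in a row has fewer than $g$ arcs. So the sources in one class reach disjoint sets of nodes inside the row.

Give the class a new origin and a new destination. For each of its ties, with source $i$, sink $j$ and old length $d$, add two arcs:

- from the origin to $i$, of length $\Lambda'+\pi_q(i)$;
- from $j$ to the destination, of length $\Lambda'-\pi_q(j)-d$.

Here $\Lambda'$ is the least integer making these lengths positive. A route whose last arc leaves $j$ has length $2\Lambda'-d$ plus the $q$-length of its middle part. Thus the shortest routes of this commodity are exactly the two routes through each of its ties.

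Each tie of the $Q$ links built last forms a class by itself, joined by unit arcs to a new origin and destination. There are at most $(2g^2+g)Q\le3g^2Q$ commodities and $3gPQ$ arcs. The number of nodes is at most

$$g(P+3gQ)+gQ+6g^2Q\le gP+10g^2Q.$$

All lengths introduced are polynomial in $gPQ$, and there are two shortest routes per tie.

Finally let $x\in V$. For small $\varepsilon$ the flow $x^*+\varepsilon x$ is nonnegative and decomposes into shortest routes, so $x$ is a linear combination of shortest routes. Suppose $Ax=0$. The arcs leaving the origins show that the two routes of each tie have opposite coefficients. Then (∗) gives $x=0$, and so $\sigma>0$.

The combination in (∗) defines $x\in V$ with $Ax=\hat a_1$, a vector of norm $\sqrt6$. The ties of one commodity are disjoint, so $\|x\|\ge|D|^{PQ}$. □

**Proof of Theorem 2.** We first find a routed network within the size limits with $0<\sigma\le e^{-\Omega(E)}$.

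If $K<20g_0^2$, then $E\le nK=O(n)$, and Lemma 3 with $h=\lfloor n/100\rfloor$ suffices. Otherwise apply Proposition 2 with

$$Q=\min\Big\{\Big\lfloor\frac mn\Big\rfloor,\Big\lfloor\frac K{20g_0^2}\Big\rfloor\Big\},\qquad g=\Big\lfloor\sqrt{\frac K{20Q}}\Big\rfloor,\qquad P=\Big\lfloor\frac n{3g}\Big\rfloor.$$

Then $g\ge g_0$ and $n/6\le gP\le n/3$. The network has at most $n/3+K/2\le n$ nodes, $nQ\le m$ arcs and $K$ commodities. Moreover $\log(1/\sigma)=\Omega(nQ\log g)$.

If $Q=\lfloor m/n\rfloor$, then $nQ\ge m/2$ and $20(g+1)^2\ge nK/m$, so $nQ\log g=\Omega(E)$. In the other case $nQ=\Omega(nK)=\Omega(E)$.

Use the costs (5). Since $m\ge n$, we have $E\ge n$, so polynomial factors in $n$ can be absorbed into the exponent. Lemma 1(ii), together with (6) and $\alpha_k\le\alpha$, gives (a). Lemma 2 gives (b). □

## Conclusion.

The primal-dual algorithm has a polynomial local rate for one or two commodities. From three on, in the range of Theorem 2, the worst-case number of iterations per digit is $e^{\Theta(E)}$, and no value of the scale factor removes this.

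Deriving linear convergence from an error bound goes back to Bertsekas and Gafni [4] and Tseng [5], and Theorem 1 follows their method. Hinder [6] used total unimodularity in a similar way for a primal-dual method in linear programming.

Some exponential ill-conditioning with three commodities is to be expected from the universality theorems of De Loera and Onn [7] and Kyng and Zhang [8]. Lemma 3 is in their spirit. Bernstein, Bodwin and Wein [9] found shortest path structures that force weight ratios $2^{\Omega(n)}$. Black, Maxwell and Nayyeri [10] found simplicial complexes, including dense ones, whose spectral gap is exponentially small in the number of simplices. Alon and Vu [11] obtained condition numbers $N^{\Omega(N)}$ for general $0/1$ matrices. These works do not give the joint dependence on nodes, arcs and commodities found here, or lower bounds uniform in the scale factor or the steps.

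Our construction borrows several devices. Separating paths of different slopes by convexity is familiar from distance preservers [12]. The threshold paths of the appendix come from consistent digital line segments [13]. Trace estimates for systems of shortest paths appear in [14], following Chazelle and Lvov. Perturbing an integer matrix to control its Smith form is a device of computer algebra [15].

The results have the following limits.

1. The lower bounds concern iteration (2) with a fixed scale factor. They do not say that the equilibrium problem is hard for all algorithms.
2. The errors in total flow along the slow modes are very small, so the usual sublinear guarantees are not contradicted.
3. Theorem 1 does not bound the index at which the linear rate begins.
4. The constant in Theorem 2 is very small, and we do not claim that the exponent $\sqrt n$ in Theorem 3 is sharp.

## APPENDIX

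## A PROOF OF PROPOSITION 1

Let $h$ be large and put $u=h^3$. We find geodesics with a large determinant, turn it into a large primitive kernel vector, and then produce an entry equal to one.

**A large determinant.** Take nodes $(t,y)$ with $0\le t\le h$ and $y\in\mathbb Z_{h+1}^2$. Join $(t-1,y)$ to $(t,y+\epsilon)$ for each $\epsilon\in\{0,1\}^2$. There are at most $16u$ arcs, and each is the only path between its ends.

Choose independent uniform marks $\omega_{ti}\in[0,1]$ for $1\le t\le h$ and $i=1,2$. Let $r_{ti}$ be the rank of $\omega_{ti}$ among the marks of coordinate $i$. Give the arc above the length $1+\epsilon_1r_{t1}+\epsilon_2r_{t2}$. All paths have length $O(h^2)$.

A *threshold path* runs from layer $0$ to layer $h$ and takes $\epsilon_i=1$ exactly when $\omega_{ti}<\theta_i$, for given $\theta_1,\theta_2$. It is a geodesic. Indeed, its ends determine the number of moves in each coordinate, and it makes the cheapest ones.

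Draw $u$ threshold paths with independent uniform starting nodes and thresholds. Two of them meet in layer $t$ with probability $(h+1)^{-2}$, independently of the marks and thresholds. They then meet in layer $t+j$ exactly when, in each coordinate, none of the $j$ intervening marks lies between their thresholds. This has probability $(2/(j+2))^2$. The expected square of their number of common arcs is therefore at most

$$\frac h{(h+1)^2}\Big(1+2\sum_{j\ge1}\frac4{(j+2)^2}\Big)\le\frac5h.$$

So for some outcome the path-arc incidence matrix $X$ satisfies

$$\operatorname{tr}XX^t=uh,\qquad\operatorname{tr}(XX^t)^2\le uh^2+5u^2/h=6uh^2.$$

The eigenvalues of $XX^t$ that are at least $h/2$ have sum at least $uh/2$. By Cauchy–Schwarz there are at least $u/24$ of them, so $\det(I+XX^t)\ge(h/2)^{u/24}$.

This determinant is the sum of the squares of all minors of $X$, of which there are at most $2^{17u}$. For large $h$, some square submatrix $H$ of $X$, of order $d\le u$, thus has

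$$|\det H|\ge h^{u/50}.$$

**A large primitive vector.** The entries of the power $H^{u^2}$ are at most $2^{u^3}$. Permute its rows so that all leading principal minors are nonzero, and append a zero column. Call the result $Y$, and let $Y_i$ be its leading $i\times i$ block. We shall change each entry by at most $u^{11}$ so that the maximal minors become coprime and $|\det Y_d|$ does not decrease.

We use Iwaniec's theorem [16]: for any $k\ge2$ primes, a run of consecutive integers each divisible by one of them has length $O(k^2\log^2k)$. By the Chinese remainder theorem, the same bound holds with any one prescribed residue class for each prime.

At stage $i=1,\dots,d$ we alter the first $i$ entries of column $i+1$. The aim is that the leading $i\times(i+1)$ block should have rank $i$ modulo every prime. Only primes $p$ dividing $\det Y_i$ need attention. For these, the previous stage shows that $Y_i$ has rank $i-1$ modulo $p$. Let $f_p$ be a nonzero left null vector modulo $p$. We need its product with the first $i$ entries of column $i+1$ to be nonzero.

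Assign $p$ to the last index at which $f_p$ is nonzero. For $j=1,\dots,i$ in turn, add to entry $(j,i+1)$ an integer $t$ subject to three conditions.

1. For each prime assigned to $j$, it avoids the one residue class that makes the product vanish. Later changes do not affect that product.
2. It avoids the at most $d$ values that make a leading principal minor zero.
3. It has a sign for which $|\det Y_d|$ does not decrease. Such a sign exists because $\det Y_d$ is affine in $t$.

While the entries are at most $2^{u^3+1}$ in absolute value, $\det Y_i$ has at most $2u^4$ prime factors. For large $u$, any $u^9$ consecutive integers then include one satisfying condition 1. So we can take $|t|\le(d+1)u^9\le u^{11}$. Each entry is changed at most once, so the bound on the entries persists.

At the end, the signed maximal minors of $Y$ form a vector $y$ spanning its kernel. The entries of $y$ have greatest common divisor one, and

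$$|y_{d+1}|=|\det Y_d|\ge h^{u^3/50}.$$

**The relations.** Take $u^2$ disjoint copies of the layered graph. Attach an unknown $w_e$ to each arc, and read a relation as the equation stating that it is orthogonal to $w$. Further unknowns will be isolated arcs of length one.

There are $d+1$ *inputs*: the arcs of the first copy that index the columns of $H$, and one isolated arc $a$. Every other unknown is defined from earlier ones by one relation, as follows.

- In each copy, the arcs that do not index columns of $H$ are set to zero.
- In each copy after the first, the column arcs are set equal to the sums along the $d$ geodesics of the previous copy that index the rows of $H$. After the last copy, $d$ isolated arcs receive these sums.
- Further isolated arcs are signed sums of at most two earlier unknowns.

The copies apply $H^{u^2}$ to the first $d$ inputs. By repeated doubling, $O(d^2\log u)$ further additions account for the perturbation and give the product of $Y$ with the input vector. Add $d$ relations setting this product to zero.

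There are $O(u^3)$ arcs and terms, and one relation fewer than there are arcs. The solutions form the line spanned by the integer vector $w$ with inputs $y$. Hence the relations $M_i$ are independent and span $w^\perp$. Also $|w_a|\ge h^{u^3/50}$.

**An entry equal to one.** The entries of $w$ are coprime, so $\langle c,w\rangle=1$ for some integer vector $c$. Write

$$c=w/\|w\|^2+\sum_it_iM_i.$$

Subtracting $\sum_i\lfloor t_i\rfloor M_i$, we may assume $0\le t_i<1$. Each $|c_e|$ is then at most one plus the total number of terms, which is $O(u^3)$. Now

$$1=\langle c,w\rangle=\sum_{j\ge1}\ \sum_{e:\,|c_e|\ge j}\operatorname{sign}(c_e)\,w_e.$$

Compute the inner sums for decreasing $j$, each from the previous one, and then add them. This takes $O(u^3)$ additions in all. Give each addition a new isolated arc and a defining relation. The relations remain independent and span the hyperplane orthogonal to the extended $w$. The last new arc $a'$ has $w_{a'}=1$.

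The numbers of nodes, arcs and terms, and all path lengths, are at most $C_4h^9$ for an absolute $C_4$. Given a large $N$, take the largest $h$ with $C_4h^9\le N$. Then $|w_a|\ge h^{h^9/50}\ge N^{\gamma_0N}$ for an absolute $\gamma_0>0$. □
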